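# The Error Floor of Low-Memory Boolean Training: Matching Bounds for a Layer with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Native Boolean training aims to learn one-bit weights in little more memory than the weights occupy. Its convergence guarantees end in an error floor, and they leave open whether a better optimizer could avoid one. We answer this for a Boolean layer with $h$ neurons of fan-in $d$. The layer is trained in one pass on i.i.d. examples that some one-bit layer classifies perfectly with margin $\Gamma\sqrt d$.

Suppose that $\Gamma^2\ge16\ln(2bh)$ and that $4^b\Gamma^2$ is at most a small constant times $\ln d$. Allow a fixed, sufficiently large polynomial number of examples. Then the best worst-case test error achievable with $b$ bits of memory per weight, plus $O(\log d)$ bits, is
$$\exp\big(-\Theta(4^b\Gamma^2)\big).$$
The lower bound is unconditional and covers every algorithm and every form of output. For $b$-bit models, it persists when the optimizer has up to $e^{\Gamma^2/2}$ latent bits per weight. The upper bound uses no latent weights.

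For one neuron with margin $\sqrt d$ and the same number of examples, $(\frac12+o(1))\log_2\ln(1/\varepsilon)$ bits per weight are necessary and sufficient to reach a small error $\varepsilon\ge1/d$. We also show that no algorithm with $O(d)$ bits of memory learns a Boolean neuron from $\mathrm{poly}(d,1/\varepsilon)$ examples on all distributions.

## 1 Introduction

A binarized network stores one bit per weight at inference. During training it usually also stores a full-precision latent copy of each weight [1]. Boolean Logic Deep Learning (BOLD), by Nguyen et al. [2], removes this copy and flips Boolean weights directly. Its optimizer still keeps one accumulator per weight, and its convergence bound has a term that does not vanish with time. Similar terms appear in other analyses of quantized training [3, 4].

These guarantees concern particular optimizers. They do not say what a different optimizer could do in the same memory. We study this question for test error, in the case most favorable to Boolean training. The data are i.i.d. and noiseless, and a one-bit model fits them with a margin. A perfect solution then fits in memory, so any floor comes from the difficulty of finding it.

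> **Summary:** The question is how the best achievable test error depends on the number of bits available during training, when one bit per weight is enough for inference.

**Contributions.** We study one-pass training of a single Boolean layer, in the worst case over data distributions with margin $\Gamma\sqrt d$.

- We prove an error floor for every learner with $b$ bits per weight, for $4^b$ up to a small multiple of $\ln d$ (Theorem 3.3). For fixed $b$ and $h$ and a fixed polynomial number of examples, the floor is a positive constant independent of $d$.
- We give an optimizer that keeps only $b$-bit weights and a few shared counters (Theorem 3.4).
- The bounds match up to a constant factor in the exponent when $\Gamma^2\ge16\ln(2bh)$ and $4^b\Gamma^2$ is at most a small multiple of $\ln d$. In that range, even $e^{\Gamma^2/2}$ latent bits per weight can improve only that constant (Corollary 4.1).
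- For one neuron with margin $\sqrt d$, we determine the number of bits per weight needed for error $\varepsilon\ge1/d$, including its leading constant (Corollary 4.2). We also show that linear memory forces a superpolynomial number of examples (Corollary 4.3).

## 2 Do Existing Bounds Explain the Error Floor?

Three lines of work bear on this question.

**① Low-precision optimizers.** Li et al. [3] bound the floors of stochastic rounding and BinaryConnect, and Xu et al. [4] show that the floors of their own methods are attained. Kinzel and Urbanczik [5] argue that a class of on-line rules whose only state is the Boolean weight vector cannot learn from random inputs. Jeong et al. [6] prove that latent-weight training recovers binary weights from Gaussian inputs. In experiments, Bonin [7] trains binary models with 3 to 9 bits of state per weight. None of these results is a lower bound for all algorithms.

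**② Memory lower bounds.** Woodworth and Srebro [8] observe that convex optimization needs enough memory to write down a solution. For a Boolean target, this argument gives at most one bit per weight. Dagan et al. [9] prove a quadratic bound for finding a linear separator of a worst-case stream. Brown et al. [10] treat i.i.d. data, with bounds that decay as the stream grows. Raz [11] and Garg, Raz and Tal [12] obtain superpolynomial sample bounds for parities and related classes, which are hard for statistical queries. A neuron with a margin is easy for statistical queries, so those theorems do not apply to it.

**③ Techniques that we build on.** The stopping rule and potential in Proposition A.4 adapt the method of [11, 12]. That method was extended to distinguishing problems in [13], and a higher-moment version is developed in [14]. The fact that weak signals raise the memory requirement appears in [15].

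Hiding a direction by matching moments is due to Diakonikolas, Kane and Stewart [16]. See [17] for a version on the cube and [18] for memory bounds with Gaussian data. Rounding one binary digit at a time comes from discrepancy theory [19]. Playing the majority vote of many targets against a small hypothesis class goes back to Angluin [20]. Our optimizer combines randomized coordinate descent [21], the capped example weights of smooth boosting [22], and stochastic rounding [3].

**Summary.** Our main new step is a reduction. It turns data labeled by a higher-precision teacher into data labeled by a Boolean teacher, in a way that a learner with little memory cannot detect. The learner must then pay for precision that the Boolean teacher does not have.

## 3 Proposed Framework

### 3.1 Layer and Learner

Write $\mathbb B=\{\pm1\}$, so that **xnor** is multiplication. A Boolean layer has weight vectors $w^1,\dots,w^h\in\mathbb B^d$ and computes $x\mapsto(\operatorname{sign}\langle w^i,x\rangle)_{i\le h}$. It has $W=hd$ weights.

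**Definition 3.1 (Margin).** A distribution on pairs $(x,y)\in\mathbb B^d\times\mathbb B^h$ has *margin* $\Gamma$ if some Boolean layer satisfies $y_i\langle w^i,x\rangle\ge\Gamma\sqrt d$ for all $i$, almost surely. The error of a map $H:\mathbb B^d\to\mathbb B^h$ is $\operatorname{err}(H)=\Pr[H(x)\ne y]$.

The unit $\sqrt d$ is the typical size of a pre-activation on a random input.

**Definition 3.2 (Learner).** An *$(M,T,b)$-learner* reads at most $T$ i.i.d. examples, one at a time. Between examples, its state takes at most $2^M$ values. The next state is any function of the current state, the example, the time and a random tape. The final state and the tape determine an output $H$. For each value of the tape, at most $2^{bW}$ outputs are possible.

The tape, the clock and all computation are free, and $H$ need not be a neural network. Every algorithm with at most $bW$ bits of memory satisfies the condition on outputs automatically. The case $M>bW$ describes a $b$-bit model trained with latent weights or accumulators.

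### 3.2 Lower Bound

**Theorem 3.3.** There are absolute constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$, let $b,h\ge1$ be integers, and suppose that
$$4^b\le c\ln d,\qquad 1\le R\le d^{1/4},\qquad bh\le e^R .$$
For every $(e^Rd,\ d^R,\ b)$-learner, there is a distribution with margin $\sqrt R$ on which
$$\operatorname{err}(H)\ge\exp(-C\,4^bR)$$
with probability at least $0.9$.

The proof is in Appendices A and B. It has three steps.

1. Label the data with a random teacher $\mu$ that has $b+4$ bits per weight. By counting, every $b$-bit model errs at the stated rate.
2. Round $\mu$ to a Boolean vector $w=\mu+\sum_j2^{1-j}\xi_j$, where each $\xi_j$ is a random sign vector on about half of the coordinates.
3. Thin the data so that no $\xi_j$ can reduce the margin by much. Then $w$ classifies every remaining example correctly. The thinning preserves low-order moments, which makes it invisible to the learner.

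### 3.3 Optimizer

The neurons are trained one after another. Fix one of them, and write $z=y_ix$. Its weights $q$ lie on the grid of $2^b$ equally spaced points from $-1$ to $1$. For a target $\varepsilon$, set
$$\delta=\frac2{2^b-1},\qquad L=\ln\frac1\varepsilon,\qquad\lambda=\frac{2L}{\Gamma\sqrt d},\qquad e(q)=\Pr[\langle q,z\rangle\le0].$$

**Optimization signal.** Give each example the weight
$$\omega_q(z)=\min\{1/\varepsilon,\ e^{\tau-\lambda\langle q,z\rangle}\},$$
with $\tau$ chosen so that $\mathbb E\,\omega_q=1$. The signal for weight $a$ is $g_a(q)=\mathbb E[\omega_q(z)z_a]$.

**Algorithm 1.** Start from $q=(1,\dots,1)$ and repeat the following at most $\lceil10^3hLd^2\rceil$ times. Every estimate uses fresh examples.

1. Estimate $e(q)$ to within $\varepsilon/2$. Stop if the estimate is at most $3\varepsilon/2$.
2. Choose $a$ uniformly. Compute $\hat g\in[-1,1]$ with $\mathbb E|\hat g-g_a(q)|\le\Gamma/(16\sqrt d)$.
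3. Clip $q_a+\hat g/\lambda$ to $[-1,1]$. Round it without bias to an adjacent grid point, and store the result in $q_a$.

For $b=1$, step 3 can flip $q_a$ only when $q_a$ agrees in sign with the loss signal $-\hat g$. This is the flip condition of [2], applied at random to one weight at a time.

**Convergence analysis.** The following theorem is proved in Appendix C.

**Theorem 3.4.** Let $\Gamma\ge1$ and $0<\varepsilon\le1/4$, with $\ln(1/\varepsilon)\le(2^b-1)^2\Gamma^2/8$. On every distribution with margin $\Gamma$, Algorithm 1 returns a $b$-bit layer of error at most $2h\varepsilon$ with probability at least $0.9$. It uses $\mathrm{poly}(W/\varepsilon)$ examples and $bW+O(\log(W/\varepsilon))$ bits of memory.

## 4 Consequences

A learner *reaches* error $\varepsilon$ at margin $\Gamma$ if, on every distribution with that margin, its error is at most $\varepsilon$ with probability at least $0.9$. Throughout this section, $s$ is a fixed number larger than a suitable absolute constant, and $d$ is large in terms of $s$.

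### 4.1 The Optimal Floor

**Corollary 4.1.** Suppose that $\Gamma^2\ge16\ln(2bh)$ and $4^b\Gamma^2\le c\ln d$. For a suitable absolute constant $C'$, let
$$bW+C'\log d\le M\le e^{\Gamma^2}d.$$
The infimum $\varepsilon^*$ of the errors reached at margin $\Gamma$ by $(M,d^s,b)$-learners satisfies
$$\exp\big(-C4^b(\Gamma^2+s)\big)\le\varepsilon^*\le\exp\big(-4^b\Gamma^2/64\big).$$

*Proof.* For the lower bound, apply Theorem 3.3 with $R=\Gamma^2+s$. For the upper bound, apply Theorem 3.4 with $\varepsilon=\exp(-4^b\Gamma^2/32)$. The assumptions give $2h\le\varepsilon^{-1/2}$ and $W/\varepsilon\le\mathrm{poly}(d)$. ∎

Neither bound depends on $M$, which may range from the size of the model to more than $e^{\Gamma^2/2}$ bits per weight. A learner with $bW+O(\log d)$ bits and unrestricted outputs obeys the same lower bound with $b+1$ in place of $b$, provided $4^{b+1}\le c\ln d$.

### 4.2 Bits per Weight

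**Corollary 4.2.** Let $h=1$ and $\varepsilon\ge1/d$. Let $b^*$ be the least integer $b$ for which some learner with $bd$ bits and $d^s$ examples reaches error $\varepsilon$ at margin $1$. As $\varepsilon\to0$,
$$b^*=\big(\tfrac12+o(1)\big)\log_2\ln(1/\varepsilon).$$

*Proof.* Theorem 3.4 with target $\varepsilon/2$ gives the upper bound, since the counters occupy less than one bit per weight. For the lower bound, there are two cases. If $4^{b^*}>c\ln d$, then $4^{b^*}>c\ln(1/\varepsilon)$. Otherwise, Theorem 3.3 with $R=s+\ln b^*$ gives $\ln(1/\varepsilon)\le C4^{b^*}(s+\ln b^*)$. ∎

**Corollary 4.3.** Let $h=1$ and $4^b=o(\ln d)$. No family of learners with $bd$ bits reaches every error $\varepsilon$ at margin $1$ from $\mathrm{poly}(d,1/\varepsilon)$ examples.

*Proof.* Take $R=\ln d$ in Theorem 3.3. Reaching error $\varepsilon=d^{-2C4^b}$ requires more than $d^{\ln d}=(d/\varepsilon)^{\omega(1)}$ examples. ∎

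### 4.3 Hidden Layers

In the distributions of Appendix B, each input identifies one neuron, and the labels of all other neurons are $+1$. Given the input, the label vector is therefore equivalent to the AND of its entries. Hence Theorem 3.3 also holds for networks with one hidden Boolean layer and a single AND output, where $W$ counts the weights of the hidden layer.

## 5 Conclusions

In the worst case, a Boolean layer cannot be trained to vanishing error in a constant multiple of its own memory, when the number of neurons and the polynomial sample budget are fixed. This holds even on i.i.d. data that the layer can fit perfectly. The additional memory needed is small, because the floor falls doubly exponentially in the number of bits per weight. In the range of Corollary 4.1, this improvement comes from the precision of the model. Latent state can change only the constant in the exponent.

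**Limitations.** The bounds concern one pass over the data and the worst distribution with a given margin. The upper bound does not extend to hidden layers. The constant $C$ is large, so the lower bound describes a scaling law and gives no useful numerical prediction. The bounds do not match for $\Gamma^2\ll\ln(2bh)$, and margins below $\sqrt d$ remain open.

# Appendix

## A Hiding a Sign Vector

In this appendix, expectations and norms on $\mathbb B^n$ refer to the uniform measure $U$. A *density* is a nonnegative function of mean $1$. We write $\xi z$ for the coordinatewise product and set $\chi(u)=\prod_au_a$.

We use Hoeffding's inequality and two forms of hypercontractivity [23, Chapter 9]. For $\varphi:\mathbb B^n\to\mathbb R$,
$$\|\varphi\|_4\le3^{\deg(\varphi)/2}\|\varphi\|_2,\qquad\sum_S\alpha^{|S|}\hat\varphi(S)^2\le\|\varphi\|_{1+\alpha}^2\quad(0\le\alpha\le1).\tag{1}$$

Fix integers $r\ge1$ and $n\ge2r+2$. Put $\eta=e^{-r}$ and $\sigma=\binom n{r+1}^{-1/2}$. Let
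$$E=\Big\{u:\sum_au_a<-4\sqrt{rn}\Big\},$$
so that $U(E)\le e^{-8r}$.

### A.1 The Filter

**Lemma A.1.** There is a permutation-invariant density $\ell$ on $\mathbb B^n$ such that:

1. $\ell=0$ on $E$, and $|\ell-1|\le\eta$ outside $E$;
2. $\widehat{\ell-1}(S)=0$ whenever $|S|\le r$ or $|S|\ge n-r$;
3. $|\widehat{\ell-1}(S)|\le2\eta\binom n{|S|}^{-1/2}$ for all $S$.

We call $\ell$ the *filter* in dimension $n$.

*Proof.* Let $V$ consist of the functions $\varphi=\varphi_1+\chi\varphi_2$ with $\deg\varphi_1,\deg\varphi_2\le r$. The two summands are orthogonal, so (1) gives $\|\varphi\|_4\le\sqrt2\,3^{r/2}\|\varphi\|_2$. Hölder's inequality $\|\varphi\|_2^3\le\|\varphi\|_1\|\varphi\|_4^2$ then gives $\|\varphi\|_2\le2\cdot3^r\|\varphi\|_1$. By Cauchy–Schwarz,
$$\mathbb E[|\varphi|1_E]\le2\cdot3^re^{-4r}\|\varphi\|_1\le\tfrac\eta2\|\varphi\|_1 .$$
It follows that $\mathbb E[|\varphi|1_E]\le\eta\,\mathbb E[|\varphi|1_{E^c}]$.

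Thus $\varphi1_{E^c}\mapsto\mathbb E[\varphi1_E]$ is a well-defined linear functional of norm at most $\eta$ on a subspace of $L^1(E^c)$. By Hahn–Banach, there is $\psi$ with $|\psi|\le\eta$ and $\mathbb E[\psi\varphi1_{E^c}]=\mathbb E[\varphi1_E]$ for all $\varphi\in V$. The function $(1+\psi)1_{E^c}$ has properties 1 and 2. So does its average $\ell$ over coordinate permutations.

Finally, $\|\ell-1\|_2^2\le\eta^2+e^{-8r}\le2\eta^2$. Property 3 follows from Parseval's identity and symmetry. ∎

**Lemma A.2.** There is an absolute constant $C_1\ge1$ such that, for all $k,p\ge1$ and all densities $\nu\le e^k$ and $\nu'\le e^p$,
$$\mathbb E_{\xi,z}\big[\nu(\xi)\nu'(z)(\ell(\xi z)-1)\big]\le C_1\eta\,kp/n .$$

*Proof.* Put $j_0=n/(4e^4)$. If $kp\ge j_0/8$, the claim follows from $\ell-1\le\eta$. Assume that $kp<j_0/8$.

The left side equals $\sum_S\widehat{\ell-1}(S)\hat\nu(S)\hat\nu'(S)$. Levels $0$, $1$, $n-1$ and $n$ contribute nothing. We bound the contribution of level $j$ for $2\le j\le n/2$. The same bounds hold for level $n-j$, by using $\chi\nu$ and $\chi\nu'$ in place of $\nu$ and $\nu'$.

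We have $\|\nu\|_{1+\alpha}\le e^{k\alpha}$. Taking $\alpha=\min(1,j/k)$ in (1) gives
$$\sum_{|S|=j}\hat\nu(S)^2\le\big(e^2\max(1,k/j)\big)^j,$$
and likewise for $\nu'$ with $p$ in place of $k$. Also,
$$\binom nj\ge(n/j)^j,\qquad j\max(1,k/j)\max(1,p/j)\le\max(j,kp).$$
By Cauchy–Schwarz, level $j$ therefore contributes at most
$$2\eta\big(e^4\max(j,kp)/n\big)^{j/2}.$$
For $j\le j_0$ the base is at most $1/4$, so this is at most $2\eta\,(e^4jkp/n)\,2^{2-j}$. These terms sum to $O(\eta kp/n)$.

For $j_0<j\le n/2$, use $\|\nu\|_2\|\nu'\|_2\le e^{(k+p)/2}\le e^{j_0/8}$ and $\binom nj\ge2^j$. Level $j$ contributes at most $2\eta\,2^{-j/2}e^{j_0/8}$. These terms sum to $O(\eta2^{-j_0/4})=O(\eta/n)$. ∎

**Lemma A.3.** Let $k\ge1$, let $\nu\le e^k$ be a density, and set $\beta(z)=\mathbb E_\xi[\nu(\xi)(\ell(\xi z)-1)]$. For $1\le m\le n/(4C_1\eta k)$,
$$\mathbb E(1+\beta)^m\le1+n\sigma e^{k/2}.$$

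*Proof.* Put $\gamma=C_1\eta k/n$. For $p\ge1$ we have $\Pr[\beta>\gamma p]\le e^{-p}$. Otherwise, the normalized indicator of this event would violate Lemma A.2. Since $2m\le1/(2\gamma)$, integrating this tail gives
$$\mathbb Ee^{2m\beta_+}\le e^{1/2}+e^{-1/2}<4.$$
Lemma A.1 gives $\|\beta\|_2\le2\eta\sigma\|\nu\|_2\le2\eta\sigma e^{k/2}$. Now $(1+\beta)^m\le1+m\beta_+e^{m\beta_+}$, so Cauchy–Schwarz yields
$$\mathbb E(1+\beta)^m\le1+2m\|\beta\|_2\le1+n\sigma e^{k/2}.\qquad∎$$

### A.2 Indistinguishability

**Proposition A.4.** There is an absolute constant $r_0$ with the following property. Let $r\ge r_0$ and $r+1\le\sqrt n$, and put $N=n^{r/40}$. Consider two streams of at most $N$ vectors in $\mathbb B^n$:

- in the *uniform stream*, the vectors are i.i.d. uniform;
- in the *filtered stream*, $\xi$ is drawn uniformly once, and the vectors are then i.i.d. with density $z\mapsto\ell(\xi z)$.

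For every one-pass algorithm with $M\le e^{r/2}n$ bits of memory, the acceptance probabilities on the two streams differ by at most $7/N$.

*Proof.* Take $r_0\ge40$ with $e^{r_0/2}\ge16C_1$. Then $N\ge n$ and $\sigma\le n^{-r/4}=N^{-10}$. By fixing the tape, we may assume that the algorithm is deterministic. We regard states at different times as different.

Let $p(v)$ be the probability of reaching state $v$ on the uniform stream. States with $p(v)=0$ are unreachable on both streams, and we discard them.

*A stopped process.* Put $\Lambda=N^2$. We define functions $f_v$ and a stopping rule together, by induction on time. Let $p(v)f_v(\xi)$ be the probability, given $\xi$, that the filtered stream reaches $v$ without having been stopped earlier. Stop at $v$ if $\xi$ lies in $G_v=\{f_v>\Lambda\}$. Write $\bar f_v=f_v1_{G_v^c}$. At the initial state $f_v=1$, and
$$p(v')f_{v'}(\xi)=\sum_vp(v)\,\mathbb E_z\big[1\{(v,z)\text{ leads to }v'\}\,\bar f_v(\xi)\ell(\xi z)\big].\tag{2}$$
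Thus $f_{v'}$ is a convex combination of the functions $\xi\mapsto\bar f_v(\xi)\ell(\xi z)$. In particular $f_{v'}\le2\Lambda$. The probability of stopping at $v$ is therefore at most $2\Lambda p(v)U(G_v)$.

*Stopping is rare.* States with $U(G_v)\le\Lambda^{-2}$ contribute at most $2N/\Lambda=2/N$ in total. Fix any other state $v^*$, and write $G=G_{v^*}$. Set
$$k=\ln(2\Lambda^3),\qquad m=\lceil M/\log_2\Lambda\rceil+3,\qquad Z_t=\sum_{v\text{ at time }t}p(v)\,\mathbb E[f_v\mid G]^m .$$
Since $k\le4\ln\Lambda$, we have
$$mk\le3M+16\ln\Lambda\le4e^{r/2}n\le n/(4C_1\eta).$$
So Lemma A.3 applies with these values of $k$ and $m$. By (2) and Jensen's inequality,
$$Z_{t+1}\le\sum_{v\text{ at time }t}p(v)\,\mathbb E_z\Big[\mathbb E_\xi[\bar f_v(\xi)\ell(\xi z)\mid G]^m\Big].$$

Put $a_v=\mathbb E[\bar f_v\mid G]$. If $a_v<1/2$, the expectation over $z$ is at most $1$, because $\ell\le2$. Otherwise, $\nu=\bar f_v1_G/(a_vU(G))$ is a density bounded by $2\Lambda^3=e^k$. By Lemma A.3, the expectation over $z$ is then at most
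$$a_v^m(1+n\sigma e^{k/2})\le a_v^m(1+1/N).$$
Hence $Z_{t+1}\le1+(1+1/N)Z_t$. Since $Z_0=1$, we get $Z_t\le3N$ for all $t\le N$.

As $f_{v^*}>\Lambda$ on $G$, it follows that $p(v^*)\le3N\Lambda^{-m}\le3N2^{-M}\Lambda^{-3}$. There are at most $N2^M$ such states. Together they contribute at most $6N^2\Lambda^{-2}\le1/N$. The total probability of stopping is thus at most $3/N$.

*Comparison.* Let $\bar p(v)=p(v)\mathbb E\bar f_v$ be the surviving mass at $v$, and average (2) over $\xi$. This shows that one step of $\bar p$ consists of the transition under the uniform stream, a perturbation, and the removal of stopped mass. The perturbation has $\ell_1$ norm at most
$$\sum_vp(v)\,\mathbb E_z\big|\mathbb E_\xi[\bar f_v(\xi)(\ell(\xi z)-1)]\big|\le2\eta\sigma\Lambda\le N^{-8}.$$
Transitions do not increase $\ell_1$ distances. At the final time, therefore, $\|\bar p-p\|_1\le N^{-7}+3/N$. The law of the final state on the filtered stream is within $3/N$ of $\bar p$. ∎

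## B Proof of Theorem 3.3

Let $K$ be a large absolute constant. We choose $c$ small and then $d_0$ large. Set
$$r=\lceil KR\rceil,\quad J=b+4,\quad\Delta=2^{1-J},\quad\theta=9\sqrt{rd},\quad m=\lceil d^{0.9}\rceil,\quad d'=d-2m .$$
Then $hJ\le5e^R\le e^{r/4}$. In this appendix, $\|\cdot\|$ is the Euclidean norm.

### B.1 Construction

**Selecting a neuron.** Fix $u^1,\dots,u^h\in\mathbb B^m$ with $\langle u^i,u^{i'}\rangle\le m/2$ for $i\ne i'$. Random vectors have this property with positive probability, because $h^2e^{-m/8}<1$.

Distributions $P^1,\dots,P^h$ on $\mathbb B^{d'}$ define a distribution of examples as follows. Draw an index $i$ and a sign $\varsigma$ uniformly, and draw $z\sim P^i$. Output
$$x=(\varsigma z,\,-u^i,\,\mathbf 1_m),\qquad y_i=\varsigma,\qquad y_{i'}=+1\quad(i'\ne i).\tag{3}$$
The rest of the construction is carried out independently for each $i$. We omit the index.

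**Rounding.** Draw $\mu=\mu_J$ uniformly from $\{-1,-1+\Delta,\dots,1-\Delta\}^{d'}$. For $j=J,\dots,1$, let $A_j$ be the set of coordinates at which $k_j=2^{j-1}(\mathbf 1+\mu_j)$ is odd. Let $\xi_j$ have independent uniform signs on $A_j$ and zeros elsewhere. Set $\mu_{j-1}=\mu_j+2^{1-j}\xi_j$.

Equivalently, $k_{j-1}=(k_j+\xi_j)/2$. By induction, the coordinates of $k_j$ are independent integers in $[0,2^j]$, each uniform modulo $2^j$. So $|A_j|$ is binomial with parameters $d'$ and $1/2$, and
$$w:=\mu_0=\mu+\sum_{j=1}^J2^{1-j}\xi_j\in\mathbb B^{d'}.$$

**Thinning.** Let $\ell_j(z)$ be the filter in dimension $|A_j|$, evaluated at the restriction of $\xi_jz$ to $A_j$. If $|A_j|<d/5$, put $\ell_j=1$ instead. For $0\le j\le J$, let $P_j$ be the law of a uniform $z$ conditioned on acceptance, where $z$ is accepted with probability
$$1\{\langle\mu,z\rangle\ge\theta\}\prod_{j'>j}\frac{\ell_{j'}(z)}2.\tag{4}$$

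**The good event.** Let $\mathcal G$ be the event that, for every neuron,

- (a) $\|\mu\|\ge\sqrt d/2$;
- (b) $|A_j|\ge d/5$ for all $j$;
- (c) $P_J(\ell_j(z)=0\text{ for some }j)\le1/2$.

We have $\mathbb E\mu_a^2\ge1/3$. By Hoeffding's inequality, each condition in (a) and (b) fails with probability $e^{-\Omega(d)}$. Given (a), Lemma B.1 below shows that $P_J$ is well defined. For fixed $\mu$ and $z$, each $\ell_j(z)$ vanishes with probability at most $e^{-8r}$. By Markov's inequality, (c) then fails with probability at most $2Je^{-8r}$ for each neuron. Hence $\Pr[\mathcal G^c]\le e^{-r}$.

On $\mathcal G$, every $z$ in the support of $P_0$ satisfies
$$\langle w,z\rangle\ge\theta-\sum_{j=1}^J2^{1-j}\cdot4\sqrt{rd}\ge\sqrt{rd}.\tag{5}$$

### B.2 No Small Model Fits the Unthinned Data

**Lemma B.1.** Let $\mu,\mu'\in[-1,1]^{d'}$ have norms at least $\sqrt d/2$. Suppose that their unit vectors $\bar\mu,\bar\mu'$ are at distance $\alpha\ge\Delta$. For uniform $z$,
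$$\Pr\big[\langle\mu,z\rangle\ge\theta,\ \langle\mu',z\rangle\le-\theta\big]\ge\tfrac14e^{-1600r/\alpha^2}.$$

*Proof.* Let $v=40\sqrt r\,(\bar\mu-\bar\mu')/\alpha^2$. For large $d$,
$$\|v\|_\infty\le160\sqrt{r/d}\,\Delta^{-2}\le1.$$
Consider the product measure on $\mathbb B^{d'}$ with mean $v$. Under it, $\langle\bar\mu,z\rangle$ and $-\langle\bar\mu',z\rangle$ have mean $20\sqrt r$ and variance at most $1$. By Chebyshev's inequality, both are at least $18\sqrt r$ with probability at least $1/2$. In that case the required event holds.

The density of this measure has second moment $\prod_a(1+v_a^2)\le e^{1600r/\alpha^2}$ under the uniform measure. Cauchy–Schwarz gives the claim. ∎

Taking $\mu'=-\mu$ gives $\Pr[\langle\mu,z\rangle\ge\theta]\ge e^{-400r}/4$. Every nonzero value of a filter is at least $1/2$. On $\mathcal G$, rule (4) therefore accepts a uniform $z$ with probability at least
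$$p_0=4^{-J}e^{-400r}/8$$
for every $j$. In particular, each $P_j$ is well defined and has density at most $1/p_0$.

Let $D_0$ be the distribution (3) with $P_J$ for every neuron. Put
$$\varepsilon_0=\frac1{8h}e^{-1600r/\Delta^2}.$$

**Lemma B.2.** Fix a set of at most $2^{bW}$ maps. The probability that (a) holds and one of these maps has error below $\varepsilon_0$ on $D_0$ is $o(1)$ as $d\to\infty$.

*Proof.* Fix a map $H$. Let $H_i(x')$ be its $i$th output on the input $(x',-u^i,\mathbf 1_m)$. Call a grid point $\mu$ *compatible* with $H_i$ if $\|\mu\|\ge\sqrt d/2$ and the set
$$\{x':|\langle\mu,x'\rangle|\ge\theta,\ H_i(x')\ne\operatorname{sign}\langle\mu,x'\rangle\}$$
has uniform measure below $h\varepsilon_0$.

Under $D_0$ and given $i$, the vector $x'=\varsigma z$ is uniform on $\{|\langle\mu^i,x'\rangle|\ge\theta\}$, and $y_i=\operatorname{sign}\langle\mu^i,x'\rangle$. So if (a) holds and $\operatorname{err}(H)<\varepsilon_0$, then $\mu^i$ is compatible with $H_i$ for every $i$.

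The unit vectors of any two compatible points are at distance less than $\Delta$. Otherwise, their two error sets would cover the event in Lemma B.1, which has measure at least $2h\varepsilon_0$. All compatible points therefore lie within $\Delta\sqrt{d'}$ of a segment of length $\sqrt{d'}$. They are covered by $2^J$ balls of radius $2\Delta\sqrt{d'}$.

To count the grid points in one ball, surround each by a cube of side $\Delta$. These cubes have disjoint interiors and lie in a ball of radius $2.5\Delta\sqrt{d'}$. Comparing volumes gives at most $(2\pi e\cdot6.25)^{d'/2}\le11^{d'}$ points.

The vectors $\mu^i$ are independent. A union bound over $H$ bounds the probability in question by
$$2^{bhd}\big(2^J\,11^{d'}2^{-Jd'}\big)^h=\big(2^{2mb+J}(11/16)^{d'}\big)^h=o(1).\qquad∎$$

### B.3 Adding the Filters

Add the $hJ$ filters one at a time. For each neuron in turn, replace $P_J$ by $P_{J-1}$, and continue down to $P_0$. On $\mathcal G$, this defines distributions of examples $D_0,D_1,\dots,D_{hJ}$.

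Put $T=\lfloor d^R\rfloor$ and $T'=\lceil5/\varepsilon_0\rceil$. Let $H_t$ be the learner's output on examples from $D_t$, and define
$$Q_t=\mathbb E\Big[1_{\mathcal G}\,\big(1-\operatorname{err}_{D_t}(H_t)\big)^{T'}\Big].$$
Lemma B.2, applied for each value of the learner's tape, gives $Q_0\le e^{-5}+o(1)$.

**Lemma B.3.** For every $t<hJ$, we have $|Q_{t+1}-Q_t|\le5e^{-r}$.

*Proof.* Suppose that this step adds filter $j$ of neuron $i$. Condition on the constructions for all other neurons, and on $\mu,\xi_J,\dots,\xi_{j+1}$ for neuron $i$. This fixes $A=A_j$ and leaves $\xi_j$ uniform on $\mathbb B^A$.

We build an algorithm that reads a stream of vectors in $\mathbb B^A$ and depends only on the conditioned data. If $|A|<d/5$, it rejects. Otherwise it generates $T+T'$ examples by (3). Each example is given a block of $N_1=\lceil e^r(T+T')/p_0\rceil$ stream vectors, and its index and sign are drawn from the tape.

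- If the index is $i$, the algorithm extends each vector in the block to $\mathbb B^{d'}$ by fresh uniform signs. It takes as $z$ the first one accepted by rule (4) for $P_j$.
- For any other index, it draws $N_1$ uniform proposals from its tape and applies that neuron's current acceptance rule.
- If no proposal in a block is accepted, it rejects.

The first $T$ examples go to the learner. The algorithm then freezes the learner's state, and accepts if the resulting map is correct on the remaining $T'$ examples.

On the uniform stream, accepted vectors for neuron $i$ have law $P_j$. On the filtered stream with hidden vector $\xi_j$, they have law $P_{j-1}$. On $\mathcal G$, a proposal is accepted with probability at least $p_0$ in both cases. Some block then fails with probability at most $(T+T')/(p_0N_1)\le e^{-r}$. Since $\Pr[\mathcal G^c]\le e^{-r}$, the two overall acceptance probabilities are within $2e^{-r}$ of $Q_t$ and $Q_{t+1}$, respectively.

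It remains to check the hypotheses of Proposition A.4 with $n=|A|\ge d/5$. We have $r_0\le r\le\sqrt n-1$. The memory used is $e^Rd+O(1)\le e^{r/2}n$. The logarithm of the stream length is at most
$$2R\ln d+O(4^br),$$
where the implied constant does not depend on $K$ or $c$. Since $R\le r/K$ and $4^b\le c\ln d$, this is at most $(r/40)\ln n$.

The two acceptance probabilities therefore differ by at most $7(d/5)^{-r/40}\le e^{-r}$. ∎

### B.4 Conclusion

Summing Lemma B.3 gives
$$Q_{hJ}\le e^{-5}+5e^{-3r/4}+o(1)\le0.01.$$
We can therefore fix an outcome in $\mathcal G$ for which $\mathbb E(1-\operatorname{err})^{T'}\le0.02$ on $D_{hJ}$. If $\operatorname{err}\le1/(2T')$, then $(1-\operatorname{err})^{T'}\ge1/2$. So the learner's error exceeds $1/(2T')$ with probability at least $0.96$.

Give neuron $i'$ the Boolean weights $(w^{i'},u^{i'},\mathbf 1_m)$. On an example with index $i$, its pre-activation is
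$$\varsigma\langle w^{i'},z\rangle+m-\langle u^{i'},u^i\rangle .$$
For $i'=i$, this has the correct sign and size at least $\sqrt{rd}$, by (5). For $i'\ne i$, it is at least $m/4\ge\sqrt{rd}$ unless $|\langle w^{i'},z\rangle|>m/4$. The probability that this exception occurs for some $i'\ne i$ is at most
$$2he^{-m^2/(32d)}/p_0\le\exp(-d^{0.7}).$$

Let $D$ be $D_{hJ}$ conditioned on there being no exception. Then $D$ has margin $\sqrt r\ge\sqrt R$, and it is within $\exp(-d^{0.7})$ of $D_{hJ}$ in total variation. Both $T$ and $T'$ are at most $\exp(d^{0.3})$. Passing to $D$ thus changes the law of the learner's output by $o(1)$, and changes each error by $o(1/T')$. With probability at least $0.9$, the error on $D$ is at least
$$\frac1{4T'}\ge\exp(-C4^bR).\qquad∎$$

## C Proof of Theorem 3.4

Fix a neuron and put $\theta=\Gamma\sqrt d$. There is $w\in\mathbb B^d$ with $\langle w,z\rangle\ge\theta$ almost surely, and in particular $\theta\le d$. Expectations over $z$ now refer to the data distribution. The hypothesis on $\varepsilon$ says that
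$$\delta^2\le\frac{\Gamma^2}{2L}=\frac\theta{\lambda d}.\tag{6}$$

### C.1 The Loss

Let $\Omega=\{\omega:0\le\omega\le1/\varepsilon,\ \mathbb E\omega=1\}$. Define
$$\Phi_q(\omega)=-\lambda\,\mathbb E[\omega\langle q,z\rangle]-\mathbb E[\omega\ln\omega],\qquad F(q)=\max_{\omega\in\Omega}\Phi_q(\omega).$$
For $q\in[-1,1]^d$ we have $|F(q)|\le\lambda d$.

**Lemma C.1.** The following hold.

1. If $q'$ is obtained by adding $t$ to $q_a$, then $F(q')\le F(q)-\lambda tg_a(q)+\lambda^2t^2/2$.
2. If $e(q)\ge\varepsilon$, then $\langle g(q),w-q\rangle\ge\theta/2$.

*Proof.* The function $\tau-\lambda\langle q,z\rangle-\ln\omega_q$ is nonnegative, and it vanishes unless $\omega_q=1/\varepsilon$. For $\omega\in\Omega$, its product with $\omega-\omega_q$ is therefore nonpositive. Taking expectations gives
$$\Phi_q(\omega)\le\Phi_q(\omega_q)-\mathbb E[\omega\ln(\omega/\omega_q)].$$
In particular, $F(q)=\Phi_q(\omega_q)$. Put $\rho=\mathbb E|\omega-\omega_q|$. By Pinsker's inequality,
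$$\Phi_{q'}(\omega)\le F(q)-\rho^2/2-\lambda tg_a(q)+\lambda|t|\rho .$$
Maximizing over $\rho$ proves the first claim.

If $e(q)\ge\varepsilon$, the function $1\{\langle q,z\rangle\le0\}/e(q)$ lies in $\Omega$. This shows that $F(q)\ge-L$. Hence
$$\lambda\langle g(q),q\rangle=-F(q)-\mathbb E[\omega_q\ln\omega_q]\le L,$$
so $\langle g(q),q\rangle\le\theta/2$. The margin gives $\langle g(q),w\rangle\ge\theta$, and the second claim follows. ∎

### C.2 Convergence

Let $\Psi(q)=\frac12\|q-w\|^2+F(q)/\lambda^2$. On $[-1,1]^d$, its values lie in an interval of length $2d+2d/\lambda\le3d^2$.

By Lemma C.1, adding $t$ to $q_a$ increases $\Psi$ by at most $t(q_a-w_a+t-g_a/\lambda)$. Let $t_0$ be the step after clipping and before rounding, and put $u=q_a+t_0-w_a$. Rounding has variance at most $\delta^2/4$, so the expected increase over the rounding is at most
$$t_0u-t_0g_a/\lambda+\delta^2/4 .$$
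Clipping is projection onto an interval containing $w_a$. Thus $(t_0-\hat g/\lambda)u\le0$. Since $|u|\le2$, the expected increase is at most
$$\frac{g_a(q_a-w_a)}\lambda+\frac{2|\hat g-g_a|}\lambda+\frac{\delta^2}4 .$$

Suppose that $e(q)\ge\varepsilon$. Average over $a$ and $\hat g$, using Lemma C.1, the bound $\mathbb E|\hat g-g_a|\le\theta/(16d)$, and (6). The expected change in $\Psi$ is at most
$$\frac\theta{\lambda d}\Big(-\frac12+\frac18+\frac14\Big)=-\frac{\Gamma^2}{16L}.$$

Consider the iteration with its stopping test removed. By the drift bound, the expected time until $e(q)<\varepsilon$ is at most $48Ld^2$. By Markov's inequality, this happens before the last allowed iteration with probability at least $1-1/(20h)$.

Take enough examples in step 1 that all its estimates are accurate with probability at least $1-1/(20h)$. On these two events the algorithm stops, and it stops with $e(q)\le2\varepsilon$. A union bound over the neurons gives error at most $2h\varepsilon$ with probability at least $0.9$.

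### C.3 Examples and Memory

It remains to implement step 2. Put $\zeta=\theta/(16d)$. Write $\omega^\tau$ for the example weight with a general offset $\tau$. The normalizing offset lies in $[-\lambda d,\lambda d]$.

Scan this interval in steps of $\zeta/16$. At each offset, estimate $\mathbb E\omega^\tau$ and $\mathbb E[\omega^\tau z_a]$ to within $\zeta/16$. Use enough examples that all estimates in the scan are accurate with probability at least $1-\zeta/4$. Keep the pair whose first entry is closest to $1$. Let $\hat g$ be its second entry, clipped to $[-1,1]$.

Some scanned offset satisfies $|\mathbb E\omega^\tau-1|\le e^{\zeta/16}-1\le\zeta/8$. When the estimates are accurate, the chosen offset therefore satisfies $|\mathbb E\omega^\tau-1|\le\zeta/4$. Since $\omega^\tau$ is monotone in $\tau$,
$$\mathbb E|\omega^\tau-\omega_q|=|\mathbb E\omega^\tau-1|.$$
So $|\hat g-g_a|\le\zeta/2$ in this case. In all cases $|\hat g-g_a|\le2$, and hence $\mathbb E|\hat g-g_a|\le\zeta$, as required.

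Each estimate averages $\mathrm{poly}(W/\varepsilon)$ terms of size at most $1/\varepsilon$. Rounding each term without bias to $\{0,\pm1/\varepsilon\}$ turns the sum into an integer counter. Only a constant number of counters and indices are held at once. The memory beyond the weights is therefore $O(\log(W/\varepsilon))$ bits, and the total number of examples is $\mathrm{poly}(W/\varepsilon)$. ∎
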